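\documentclass[a4paper,twocolumn,10pt]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\var}{\mathbb{V}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Ancillas and non-Clifford gates can drain a barren plateau of exact traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nemkov, Kiktenko and Fedorov argued that barren plateaus of Clifford variational circuits contain many poor approximate local minima, conjectured that they contain exact ones, and asked whether correlated angles or non-Clifford gates change this. We show that with ancillas and non-Clifford gates the exact traps can be removed at polynomial cost. For any family of states prepared efficiently from bit strings, we construct one polynomial-size circuit with correlated angles such that, for every normalized observable, every local minimum is at most $\epsilon$ above the best state in the family. The error $\epsilon$ can be exponentially small. For inverse-polynomial $\epsilon$ the angles can be made independent, provided the nonzero Pauli coefficients are at least inverse-polynomial. That circuit has a barren plateau, and every state of the family with energy at least $\epsilon$ below the mean eigenvalue yields an approximate local minimum. We also prove that at subexponential size neither the ancillas nor the approximate minima can be avoided. For the family of $n$-qubit basis states and $256n^2\le m\le 2^n$ parameters, the least achievable order of the remaining poor saddles is $\Theta(n/\log m)$.
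\end{abstract}
\maketitle

\section{Introduction}\label{sec intro}

Training a variational quantum algorithm (VQA)~\cite{Cerezo} can fail because the loss is almost flat, or because it has poor local minima (LM). The first phenomenon is the barren plateau (BP)~\cite{McClean}. The second occurs both in worst-case instances~\cite{Bittel} and in generic shallow circuits~\cite{Anschuetz}.

Nemkov, Kiktenko and Fedorov~\cite{NKF} connected the two. They studied Clifford VQAs, which consist of fixed Clifford gates and Pauli rotations with independent angles. Under an independence assumption (see also Ref.~\cite{Nemkov}), minimizing one Pauli term leaves the others on their plateaus, and so produces a \textit{siloed} approximate LM. They conjectured that exact siloed LM exist too. They also expected siloed LM in other VQAs whose individual terms have deep minima, but left open whether correlated angles or non-Clifford gates could remove them without removing the good solutions.

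To our knowledge, all earlier guarantees against poor LM in VQAs that cover arbitrary Hamiltonians, or even arbitrary MaxCut instances, use exponentially many parameters. This is the case for overparameterized circuits~\cite{Larocca,You} and for the locally surjective ansatze of Ref.~\cite{Wiedmann}, which have at least $4^n$ parameters. Lee et al.~\cite{Lee} remove the LM of MaxCut with $2^{n-1}-1$ commuting rotations, and argue that polynomially many rotations of their type cannot suffice unless $\mathrm{P}=\mathrm{NP}$. The benign landscapes reported for matrix product states~\cite{MPS} concern typical instances.

Here we show that polynomial size is enough. Our circuit is fixed before the observable is chosen, and it competes with any efficiently described family of states, including a discretization of any given polynomial-size ansatz. With correlated angles it has no poor LM for any observable (Thm.~\ref{thm shared}). In particular, $\mathcal{O}(n)$ angles serve all classical cost functions on $n$ bits. With independent angles the same holds under a lower bound on the Pauli coefficients (Thm.~\ref{thm independent}). The second circuit has a BP, deep minima of individual terms, and exponentially many siloed approximate LM. Yet all of its exact LM are good solutions.

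This marks how far the conclusions of Ref.~\cite{NKF} extend beyond Clifford VQAs. Poor approximate LM occur, for some observable, in every ansatz of subexponential size (Thm.~\ref{thm lower}), while poor exact LM need not occur at all. We determine, up to a constant factor, the order to which the remaining saddles must be flat (Thm.~\ref{thm order}). The conjecture for Clifford VQAs themselves is not decided by our results.

Several ingredients have classical precedents. Letourneau et al.~\cite{Letourneau} proposed sums of product measures as a way to remove spurious minima from polynomial optimization. We count non-strict minima, as does Ref.~\cite{NKF}, and then a plain mixture does not suffice. Indeed, $(1-t)F(u)+tF(v)$ has an LM at $t=0$ whenever $u$ is an LM of $F$ and $F(v)>F(u)$. We use instead a principle of Burer and Monteiro~\cite{Burer} and Haeffele and Vidal~\cite{Haeffele}: in a sum of homogeneous components, an LM at which one component vanishes is global. Their general guarantees need a number of components that grows with the dimension of the problem, which here is exponential. Our main step is to force one of just \textit{two} components to vanish, without knowing the observable. A scaling argument also underlies the NP-hardness of finding LM~\cite{Ahmadi,Koh}. The coexistence of benign minima with hardness and high-order saddles was recently studied for tensor-network models~\cite{Furman}.

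\section{Circuits and landscapes}\label{sec setting}

\subsection{Minima and exits}

A circuit with angles $\pmb\phi$ acts on $n$ system qubits and some ancillas, all initialized to $|0\rangle$. Let $\rho(\pmb\phi)$ be the reduced output state of the system. The loss is
\begin{align}
L(\pmb\phi)=\Tr[O\rho(\pmb\phi)],\qquad O=\sum_P c_PP ,
\end{align}
where $P$ runs over Pauli strings. We always take $O$ to be \textit{normalized}, meaning $O\ne0$, $\Tr O=0$ and $\|O\|\le1$. Any non-scalar observable takes this form after a shift and a rescaling. The loss has a BP if its variance over uniformly random angles is exponentially small in $n$.

A point $\pmb\phi$ is an (exact) LM if $L(\pmb\phi')\ge L(\pmb\phi)$ for all nearby $\pmb\phi'$. Following Ref.~\cite{NKF}, it is a \textit{$0$-approximate LM} if the gradient vanishes and the Hessian is positive semidefinite. We say that $\pmb\phi$ has an \textit{exit of order $r$} if, for some $c>0$, there are points $\pmb\phi'\neq\pmb\phi$ arbitrarily close to $\pmb\phi$ with
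\begin{align}
L(\pmb\phi')\le L(\pmb\phi)-c\,\|\pmb\phi'-\pmb\phi\|^r .
\end{align}
Such a point is not an LM, and it has exits of all higher orders too. We use the same term for functions on a cube.

\subsection{Dictionaries}

A \textit{dictionary} is a family of $n$-qubit states $\rho_y$, $y\in\{0,1\}^N$, together with a circuit of $s$ fixed gates that prepares $\rho_y$ from $|y\rangle$ and ancillas. Put
\begin{align}
f(y)=\Tr[O\rho_y],\qquad E_*=\min_y f(y).
\end{align}
We assume that $\id/2^n$ lies in the convex hull of the dictionary, which can be arranged with one more bit. Then $-1\le E_*\le0$. By adding ignored bits, we also assume that $N\ge2$ is a power of two.

The computational basis is a dictionary with $N,s=\mathcal{O}(n)$. A programmable circuit gives a polynomial-size dictionary of all stabilizer states. An ansatz with $m_0$ Pauli rotations gives a dictionary when each angle is specified by $\mathcal{O}(\log(m_0/\epsilon))$ bits of $y$. In that case $E_*$ is at most $\epsilon$ above the global minimum of the ansatz.

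\subsection{Coins}\label{sec coins}

A \textit{coin} is a qubit in the state $e^{-i\phi Y/2}|0\rangle$. Measured in the computational basis, it shows heads with probability $\sin^2(\phi/2)$, called its \textit{bias}. Read as a sign $\pm1$, it has mean $\cos\phi$. Each toss uses a fresh qubit, so tossing the same coin repeatedly requires correlated angles.

We describe circuits as procedures that use coins, fair random bits and classical logic to select an output state. Deferring the measurements and making the selections by controlled swaps turns such a procedure into a unitary circuit. It consists of one layer of single-qubit rotations, followed by fixed Clifford and Toffoli gates and one call to the dictionary. All constant probabilities below are dyadic, so this conversion is exact.

Suppose the loss depends only on the biases. A change of size $t$ in the biases can be realized by a change of size $\mathcal{O}(\sqrt t)$ in the angles. Hence an exit of order $r$ in the cube of biases gives an exit of order $2r$ in the angles.

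\section{Removing the traps}\label{sec shared}

\begin{theorem}[Correlated angles]\label{thm shared}
For every dictionary and every $0<\epsilon\le1$ there is a circuit with $\mathcal{O}(n+N)$ distinct angles and $s+\mathrm{poly}(n,N,\log(1/\epsilon))$ gates with the following property. For every normalized observable, $L\ge E_*-\epsilon$ everywhere, and every LM satisfies
\begin{align}
L(\pmb\phi)\le E_*+\epsilon .
\end{align}
\end{theorem}

For example, take the computational basis and an exponentially small $\epsilon$. We obtain a single polynomial-size circuit with $\mathcal{O}(n)$ angles that works for all integer-valued cost functions bounded by $2^n$ in modulus. At any LM, measuring the system returns an optimal string with probability at least $1-2^{-n}$.

Throughout the construction, $\eta$ is the largest power of two with $\eta\le\epsilon/16$, and $\delta=\eta/4$.

\subsection{Samplers}\label{sec sampler}

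A sampler has $D=2N$ labels $(j,\beta)$, where $1\le j\le N$ and $\beta\in\{0,1\}$. Label $k$ has a coin of bias $u_k$. Set
\begin{align}
d&=n+1+\lceil N\ln(N/\delta)\rceil,\\
R&=16D\,(d+\lceil\ln(1/\delta)\rceil). \label{R def}
\end{align}
The sampler makes $R$ trials. In each, it picks a uniformly random label, tosses that label's coin and a fair coin, and records the label if both show heads.

With fewer than $d$ records, the sampler stays silent. Otherwise it \textit{fires} and proposes a state. The proposal is $\rho_y$ if the set of labels in the first $d$ records is $S_y=\{(j,y_j)\}_{j\le N}$ for some $y$. If there is no such $y$, the proposal is $\id/2^n$.

The firing probability is $a(u)=W(\sum_ku_k/D)$, where
\begin{align}
W(t)=\Pr[\mathrm{Bin}(R,t/2)\ge d].
\end{align}
Let $F(u)$ be the mean energy of the proposal conditioned on firing, and put $F(0)=0$. Let $e_y\in\{0,1\}^D$ be the indicator vector of $S_y$.

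\begin{lemma}[Sampler]\label{lemma sampler}
(i) $F(tu)=F(u)$ for $t>0$ whenever both points lie in the cube.

(ii) On $(0,1]$ we have $0<W<1$ and $W'>0$, and $W(t)=\Theta(t^d)$ as $t\to0$.

(iii) If some $u_k=1$, then $a(u)\ge1-\delta$.

(iv) $F(e_y)=qf(y)$ with $1-\delta\le q\le1$.
\end{lemma}

Given their number, the records are independent with distribution $u/\sum_ku_k$. This proves (i). Part (ii) follows from the definition of $W$ and from
\begin{align}
W'(t)\propto t^{d-1}(1-t/2)^{R-d}. \label{W prime}
\end{align}
In (iii), the mean number of records is $\mu\ge8(d+\ln(1/\delta))$. By the Chernoff bound, there are at most $\mu/2$ records with probability at most $e^{-\mu/8}\le\delta$. In (iv), all records lie in $S_y$, and $d$ of them fail to cover it with probability at most $Ne^{-d/N}\le\delta$.

Thus the length of $u$ controls how often the sampler fires, and its direction controls what is proposed. Every dictionary state is available arbitrarily close to $u=0$.

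\subsection{A reference state}\label{sec reference}

To drive one sampler to $u=0$ we need a penalty of known sign, although $O$ is unknown. We obtain it from an auxiliary ansatz all of whose LM are siloed.

Take $4n$ further coins with independent angles. Read them as signs $\sigma_j,\sigma_j'$ with means $z_j,z_j'$, for $j\le2n$. The products $p_j=\sigma_j\sigma_j'$ name a Pauli string $P$. The \textit{reference state} is $(\id+P\prod_j\sigma_j)/2^n$, or $\id/2^n$ if $P=\id$. It is a mixture of products of Pauli eigenstates and is prepared by sampling one of them. Its mean energy is
\begin{align}
G=\sum_Pc_P\prod_{j=1}^{2n}\frac{z_j+p_j(P)z_j'}{2}. \label{G def}
\end{align}
This polynomial is homogeneous of degree $\ell=2n$ and multi-affine, that is, affine in each variable. Its values at the vertices of the cube are the numbers $\pm c_P$. In particular, $G\not\equiv0$ and $|G|\le1$.

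\begin{lemma}[Reference]\label{lemma reference}
Let $G\not\equiv0$ be a multi-affine homogeneous polynomial of degree $\ell\ge1$ on $[-1,1]^k$. Every point with $G\ge0$ has an exit of order $\ell$. The value at any LM is negative and is attained at a vertex.
\end{lemma}

If $G(z)>0$, shrinking $z$ is an exit of order one. If $G(z)=0$, consider the polynomials
\begin{align}
g_\zeta(t)=G((1-t)z+t\zeta),\qquad \zeta\in\{\pm1\}^k .
\end{align}
Their average over $\zeta$ is $G((1-t)z)=0$. They are not all zero, since $g_\zeta(1)=G(\zeta)$. Let $t^j$ be the lowest power occurring in any of them, so that $1\le j\le\ell$. Its coefficients average to zero, so one of them is negative. This gives the exit.

Finally, restrict $G$ to the face that contains a given LM in its relative interior. The restriction is harmonic, hence constant by the minimum principle. This proves the lemma.

\subsection{The circuit}\label{sec circuit}

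We use two samplers, with bias vectors $u$ and $v$. Write $a,b$ for their firing probabilities and $F_u,F_v$ for their conditional energies. One more coin supplies a sign $\omega$ with mean $w$. The circuit has two modes, and outputs $\id/2^n$ whenever no other output is specified.

With probability $1-\eta$, it runs each sampler once. If both fire, it picks one proposal by a fair bit and outputs it with probability $1-\eta$. If exactly one fires, it outputs that proposal with probability $1-\eta+\eta\omega$. The mean energy in this mode is
\begin{multline}
\Lambda=(1-\eta)\left[a\left(1-\tfrac b2\right)F_u+b\left(1-\tfrac a2\right)F_v\right]\\
+\eta w\left[a(1-b)F_u+b(1-a)F_v\right]. \label{Lambda def}
\end{multline}

In the other mode, it outputs the reference state with probability
\begin{align}
h=\tfrac18a^2+\tfrac18b^2+\tfrac12(1-ab)\ \ge\ \tfrac14 .
\end{align}
Two runs of each sampler provide events of probabilities $a^2$, $b^2$ and $1-ab$, so $h$ can be realized exactly. The total loss is
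\begin{align}
L=(1-\eta)\Lambda+\eta\,h\,G . \label{L def}
\end{align}
There are $4N+4n+1$ distinct angles, and the gate count is as stated in Thm.~\ref{thm shared}. Since $\Lambda\ge E_*$, we have $L\ge E_*-\eta$.

\subsection{Every poor point has an exit}\label{sec proof}

Consider a point in the cube of biases with no exit of order $\max(\ell,d,2)$. We show that $L\le E_*+8\eta$ there, which proves Thm.~\ref{thm shared}.

By Lemma~\ref{lemma sampler}, rescaling $u$ changes $a$ and leaves all other quantities in Eqs.~\eqref{G def} and \eqref{Lambda def} fixed. The same holds for $v$ and $b$. The corresponding derivatives are
\begin{align}
\partial_a\Lambda&=A(b)F_u-bBF_v, \label{da}\\
\partial_b\Lambda&=A(a)F_v-aBF_u, \label{db}
\end{align}
where
\begin{align}
B=\tfrac{1-\eta}2+\eta w>0,\quad A(t)=\tfrac{1-\eta}2+(1-t)B .
\end{align}

\textit{Step 1: the reference energy is negative.} The reference coins enter $L$ only through $\eta hG$, and $h>0$. Lemma~\ref{lemma reference} gives $G<0$.

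\textit{Step 2: each sampler is off or saturated.} Suppose $u\ne0$ and all $u_k<1$. Then $u$ can be scaled both up and down, and $a$ changes at a nonzero rate. The loss is quadratic in $a$ with leading coefficient $\eta G/8<0$, so one of the two directions is an exit of order two. Therefore either $u=0$ or $a\ge1-\delta$. The same applies to $v$.

\textit{Step 3: they are not both saturated.} Suppose $a,b\ge1-\delta$. Then $\partial_ah=(a-2b)/4<0$, so $\partial_a(hG)>0$. Shrinking $u$ is not an exit, and hence $\partial_a\Lambda<0$. Likewise $\partial_b\Lambda<0$.

Equation~\eqref{da} now excludes $F_u\ge0\ge F_v$, and Eq.~\eqref{db} excludes $F_v\ge0\ge F_u$. So $F_u$ and $F_v$ are nonzero and have the same sign. Because $0<a,b<1$, the coefficient of $w$ in Eq.~\eqref{Lambda def} has this sign too. Changing $w$ is not an exit, so $w=-\operatorname{sign}F_u$. Adding the two derivatives gives
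\begin{align}
&\partial_a\Lambda+\partial_b\Lambda\nonumber\\
&=(F_u+F_v)\left[(1-\eta)\left(1-\tfrac{a+b}2\right)-\eta w(a+b-1)\right]\nonumber\\
&\ge|F_u+F_v|\,[\eta(1-2\delta)-\delta]>0 ,
\end{align}
a contradiction.

\textit{Step 4: the idle sampler tests the whole dictionary.} By symmetry, assume $v=0$. Choose $y$ with $f(y)=E_*$ and move to $v=te_y$. Along this ray $F_v=qE_*\le0$ and $b=\Theta(t^d)$. There is no exit of order $d$, so $\partial_bL\ge0$ at $b=0$. Since $\partial_b(hG)=-aG/2\le1/2$ there, we obtain
\begin{align}
aBF_u\le A(a)F_v+\eta\le\tfrac{1-\eta}2\,qE_*+\eta .
\end{align}
The left side is at least $\frac{1-\eta}2aF_u-\eta$. Hence, at the original point,
\begin{align}
\Lambda=(1-\eta+\eta w)\,aF_u\le(1-\eta)qE_*+5\eta .
\end{align}
Using $G<0$ and $|E_*|\le1$, we conclude that
\begin{align}
L\le(1-\eta)^2qE_*+5\eta\le E_*+8\eta .
\end{align}
This completes the proof. Note that Steps 2--4 vary only $u,v,w$, and use only $-1\le G<0$.

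\section{Independent angles}\label{sec independent}

Ref.~\cite{NKF} requires every rotation to have its own angle. We now meet this requirement by making the landscape itself align the angles that were previously correlated.

For this the reference energy must be bounded away from zero. Fix $0<\gamma\le1$ and one of two classes of normalized observables.
\begin{itemize}
\item[(A)] Every nonzero coefficient has $|c_P|\ge\gamma$.
\item[(B)] One string $P_0$, chosen in advance, has $|c_{P_0}|\ge\gamma$. The other coefficients are arbitrary.
\end{itemize}
In case (A) the circuit does not know which strings occur.

\begin{theorem}[Independent angles]\label{thm independent}
For every dictionary, every $0<\epsilon\le1$, and either class above, there is a circuit with $s+\mathrm{poly}(n,N,1/\epsilon,1/\gamma)$ gates in which each angle occurs once. For every observable in the class, its loss $\tilde L$ has the following properties.

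(i) $\tilde L\ge E_*-\epsilon$ everywhere, and $\tilde L\le E_*+\epsilon$ at every LM.

(ii) The loss, and each of its Pauli terms, has variance at most $2^{2-n}$.

(iii) For every $y$ with $f(y)\le-\epsilon$ there is a $0$-approximate LM, with all angles in $\{0,\pi\}$, whose output $\rho$ satisfies $\|\rho-\rho_y\|_1\le\epsilon$. Different $y$ give different points.
\end{theorem}

To compare with Ref.~\cite{NKF}, let $O=\frac1M\sum_{i=1}^M\pm P_i$ consist of $M=\mathrm{poly}(n)$ distinct non-identity strings, at least two of which commute. Use the dictionary of stabilizer states, with $\gamma=1/M$ and $\epsilon=1/(3M)$. Then $E_*\le-2/M$.

There are $2^{\Theta(n^2)}$ stabilizer states minimizing a given term. In all but a fraction $\mathcal{O}(M2^{-n})$ of them, the other terms vanish. By (iii), each such state gives a $0$-approximate LM that is siloed up to the error $\epsilon$. Its loss is at least $-4/(3M)>E_*+\epsilon$. By (i), none of these points is an exact LM.

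\subsection{Construction}

In case (B), modify the reference state by always taking $P=P_0$, so that $G=c_{P_0}\prod_{j\le2n}z_j$. In both cases, Lemma~\ref{lemma reference} gives $G\le-\gamma$ at every LM of $G$.

The circuit of Sec.~\ref{sec circuit} has $K=2D$ repeated angles, each on $T=2R$ qubits. Replace each of them by a \textit{group} of $Q$ qubits with independent angles, where $Q$ is the least power of two with
\begin{align}
Q\ge\frac{8KT^2}{\eta\gamma}. \label{Q def}
\end{align}
The new circuit again has two modes and default output $\id/2^n$.

With probability $1-\eta$, it draws $T$ independent uniform indices in each group. If no index is repeated within a group, it runs the old circuit with the selected qubits as coins. The probability of no repetition is a constant $p\ge1-KT^2/(2Q)\ge1-\eta/16$.

With probability $\eta$, it draws a group and two independent uniform indices $i,j$ in it. If $i\ne j$, it measures both qubits in the $X$ basis or both in the $Z$ basis, as decided by a fair bit. It outputs the reference state if the outcomes agree.

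The resulting loss is
\begin{multline}
\tilde L=(1-\eta)p\bar L\\
+\frac{\eta G}{KQ^2}\sum_{\text{groups}}\sum_{i\ne j}\frac{2+\cos(\phi_i-\phi_j)}4 . \label{L tilde}
\end{multline}
Here $\bar L$ is the loss of the old circuit, averaged over ordered selections of distinct qubits. For a fixed selection, that loss is multi-affine in the cosines of the selected angles and is bounded by one in modulus. If the angles within every group coincide, then $\bar L=L$.

\subsection{Exact alignment}

Approximate alignment would not be enough, because Step 4 needs a sampler that is exactly off. The following lemma, proved in App.~\ref{app align}, gives exact alignment.

\begin{lemma}[Alignment]\label{lemma align}
Put $x_i=\sin\phi_i$ and $z_i=\cos\phi_i$, and let
\begin{align}
\Phi=\Psi(z_1,\dots,z_Q)-\nu\sum_{i<j}x_ix_j ,
\end{align}
where $\Psi$ is symmetric and multi-affine. Suppose that $|\partial_i\partial_j\Psi|\le\beta$ on $[-1,1]^Q$, that $0<\nu\le\beta$, and that $(Q-1)\nu>3\beta$. Then all angles coincide modulo $2\pi$ at every LM of $\Phi$.
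\end{lemma}

Consider an LM of $\tilde L$. The reference angles enter Eq.~\eqref{L tilde} only through $G$, multiplied by a positive factor that does not depend on them. So $G\le-\gamma$.

Freeze all angles outside one group. Then $\tilde L$ has the form in Lemma~\ref{lemma align}, with
\begin{align}
\nu=\frac{\eta|G|}{2KQ^2},\qquad\beta=\nu+\frac{T^2}{Q^2}.
\end{align}
To check the value of $\beta$, note that two given qubits are both selected with probability at most $T^2/Q^2$. Moreover, a multi-affine function bounded by one on $[-1,1]^Q$ has mixed second derivatives bounded by one. The condition $(Q-1)\nu>3\beta$ reads $Q-4>6KT^2/(\eta|G|)$, and follows from Eq.~\eqref{Q def}. Hence every group is aligned.

On aligned points,
\begin{align}
\tilde L=(1-\eta)pL+\frac{3\eta(Q-1)}{4Q}\,G .
\end{align}
Our point is therefore an LM of $L$ with respect to $u,v,w$, and $G<0$. Steps 2--4 give $L\le E_*+8\eta$, so $\tilde L\le E_*+10\eta$.

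At any point, the reference state is output with probability at most $2\eta$, which gives $\tilde L\ge E_*-2\eta$. This proves part (i) of Thm.~\ref{thm independent}. Parts (ii) and (iii) are verified in App.~\ref{app plateau}.

\section{What cannot be removed}\label{sec lower}

Our circuits discard ancillas. They either repeat angles or read qubits in two bases. They also have very flat saddles. We now show that circuits without these features need exponentially many parameters.

In this section the dictionary is the computational basis, so $E_*=\min_y\langle y|O|y\rangle$. Call a point \textit{poor} if $L\ge E_*+1/4$. By an \textit{ansatz} we mean any smooth map $\rho(\pmb\phi)$ from the $m$-dimensional torus to $n$-qubit states.

\begin{theorem}[Lower bounds]\label{thm lower}
In each of the following cases there is a normalized observable with $c_{Z_1}\ge1/16$ for which the conclusion holds.

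(i) If $\rho(\pmb\phi)$ is always pure and $m+1\le2^n/64$, there is a poor LM.

(ii) If $\rho(\pmb\phi)$ is multi-affine in the variables $\cos\phi_k$ and $m<2^n-3$, there is a poor LM.

(iii) For any ansatz and any integer $r\ge1$ with $\binom{m+r}{r}<2^n-2$, there is a poor point $\pmb\phi$ such that
\begin{align}
L(\pmb\phi')\ge L(\pmb\phi)-\mathcal{O}(\|\pmb\phi'-\pmb\phi\|^{r+1}).
\end{align}

In (ii) and (iii) the observable is diagonal.
\end{theorem}

The proof is in App.~\ref{app lower}. These observables may have exponentially many Pauli terms. They belong to class (B), so both Thm.~\ref{thm shared} and Thm.~\ref{thm independent} handle them at polynomial size.

Part (ii) covers every procedure that tosses each coin once in the computational basis, whatever fixed processing follows. Reading some of the same qubits in the $X$ basis thus lowers the required number of parameters from exponential to polynomial.

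For $r\ge2$, the point in part (iii) is a $0$-approximate LM. The order of flatness in that bound is optimal.

\begin{theorem}[Order of the saddles]\label{thm order}
Let $r(n,m)$ be the least integer $r$ for which some ansatz with at most $m$ angles has the following property: for every normalized observable, every point with $L>E_*+1/8$ has an exit of order $r$. For $256n^2\le m\le2^n$,
\begin{align}
r(n,m)=\Theta\!\left(\frac{n}{\log m}\right).
\end{align}
The upper bound is attained by a circuit with correlated angles and $\mathrm{poly}(m)$ gates.
\end{theorem}

The point in Thm.~\ref{thm lower}(iii) has no exit of order $r$. Hence we need $(m+1)^r\ge\binom{m+r}r\ge2^n-2$, which is the lower bound. The upper bound follows by enlarging the alphabet of the samplers, see App.~\ref{app order}.

\section{Discussion}

A BP, deep minima of individual terms, and an abundance of siloed approximate LM do not together imply a single poor exact LM. A proof of the conjecture in Ref.~\cite{NKF} must use more, such as the Clifford structure or the purity of the output state. Exponential overparameterization is likewise unnecessary for removing exact traps, if the goal is to match an efficiently described family of states.

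Our construction does not give an efficient training algorithm. Finding the exit in Step 4 amounts to finding a better dictionary state. For the computational basis, any LM yields a solution of MaxCut, in agreement with the hardness of local minimization~\cite{Koh}. So a proof that an ansatz has no poor exact LM does not by itself establish trainability. This supports the emphasis that Ref.~\cite{NKF} places on approximate LM.

Some limitations remain. The LM of our circuits are nearly optimal, and we do not show that they all have the same value. Thm.~\ref{thm independent} needs a lower bound on Pauli coefficients and has cost polynomial in $1/\epsilon$. We do not know whether either restriction is necessary. We also do not know whether correlated angles would suffice if all fixed gates were Clifford.

\appendix

\section{Proof of Lemma~\ref{lemma align}}\label{app align}

Let $\pmb n_i=(x_i,z_i)$ and $\pmb H_i=-(\partial_{x_i}\Phi,\partial_{z_i}\Phi)$. As a function of $\phi_i$ alone, $\Phi$ equals a constant minus $\pmb H_i\cdot\pmb n_i$. At an LM we therefore have
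\begin{align}
\pmb H_i=\kappa_i\pmb n_i,\qquad\kappa_i\ge0 . \label{field}
\end{align}

We first show that some $\kappa_i\ge(Q-1)\nu$. Put $X=\sum_jx_j$. The first component of Eq.~\eqref{field} reads $(\nu+\kappa_i)x_i=\nu X$. If $X\ne0$, solving for $x_i$ and summing gives $\sum_i\nu/(\nu+\kappa_i)=1$, and the claim follows.

If $X=0$, then all $x_i=0$ and $z_i=\pm1$. Along the path $\pmb n_i(t)=(\sin t,z_i\cos t)$, the function $\Phi$ changes by
\begin{align}
\frac{t^2}2\Big[\sum_i\kappa_i-\nu Q(Q-1)\Big]+\mathcal{O}(t^4).
\end{align}
This must be nonnegative, and the claim follows again.

Fix such an $i$, so that $\kappa_i>3\beta$, and take any $j\ne i$. By symmetry, the dependence of $\Phi$ on this pair is
\begin{align}
\Phi=\text{const}+\pmb C\cdot(\pmb n_i+\pmb n_j)+\pmb n_i^{T}J\pmb n_j ,
\end{align}
where $J=\operatorname{diag}(-\nu,\partial_i\partial_j\Psi)$ has norm at most $\beta$. Thus $\pmb H_i-\pmb H_j=J(\pmb n_i-\pmb n_j)$. Taking squared norms and using Eq.~\eqref{field}, we get
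\begin{align}
(\kappa_i-\kappa_j)^2+\kappa_i\kappa_j\|\pmb n_i-\pmb n_j\|^2\le\beta^2\|\pmb n_i-\pmb n_j\|^2 .
\end{align}
It follows that $|\kappa_i-\kappa_j|\le2\beta$, so $\kappa_j>\beta$. Then $\kappa_i\kappa_j>\beta^2$, and the same inequality forces $\pmb n_j=\pmb n_i$.

\section{The plateau and its approximate minima}\label{app plateau}

\subsection{Variance}

Let $\pi(\pmb\phi)$ be the probability that the circuit outputs a successfully decoded dictionary state. For any normalized observable, $|\tilde L|\le\pi+|G|$.

After averaging over the angles, distinct coins are independent and fair. Given that a sampler fires, its first $d$ records are then independent uniform labels. They all lie in some $S_y$ with probability at most $2^{N-d}\le2^{-n-1}$. There are two samplers, so $\ex[\pi^2]\le\ex[\pi]\le2^{-n}$.

The monomials of $G$ have degree $2n$ and are orthogonal, both for uniform angles and for uniform vertices. Since $\ex[\cos^2\phi]=1/2$, the mean of $G^2$ over angles is $4^{-n}$ times its mean over vertices. Therefore
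\begin{align}
\var[\tilde L]\le\ex[\tilde L^2]\le2(2^{-n}+4^{-n})\le2^{2-n}.
\end{align}
This bound applies in particular to each term $c_PP$.

\subsection{Approximate minima}

Let $f(y)\le-\epsilon$. Take the aligned point with $u=e_y$, $v=0$, $w=1$, and the reference coins at a vertex minimizing $G$. It outputs $\rho_y$ with probability at least $(1-\eta)^2p(1-\delta)^2\ge1-3\eta$. Hence $\|\rho-\rho_y\|_1\le6\eta\le\epsilon$.

In Eq.~\eqref{L tilde}, write $2+\cos=3-(1-\cos)$. The part containing $1-\cos$ vanishes at our point and is nonnegative nearby, since $G<0$. It has zero gradient and a positive semidefinite Hessian.

The remaining part depends only on the biases. At angles in $\{0,\pi\}$, such a function has zero gradient and a diagonal Hessian. The diagonal entries are half the derivatives in the directions pointing into the cube. We must show that these derivatives are nonnegative.

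For the reference coins this holds because $G$ is minimal. For $w$ it holds because $w=1$ and its coefficient is a positive multiple of $aF_u<0$. For a coin in a group, symmetry makes the derivative $(1-\eta)p/Q$ times the derivative of $L$ with respect to the common bias. For the second sampler this is zero, since $b=\mathcal{O}(\|v\|^d)$ and $d\ge2$. For the first sampler,
\begin{align}
\partial_{u_k}L=(1-\eta)a\,\partial_{u_k}F+\left[(1-\eta)F+\tfrac{\eta aG}4\right]\partial_{u_k}a . \label{du}
\end{align}

Suppose $k\in S_y$. On vectors supported in $S_y$, the function $F$ is symmetric and invariant under scaling. So $\partial_{u_k}F=0$ at $e_y$, and Eq.~\eqref{du} is negative. This is the required sign, because $u_k=1$.

Suppose $k\notin S_y$, and raise $u_k$ from $0$ to $t$. Up to $\mathcal{O}(t^2)$, label $k$ occurs once among the first $d$ records with probability $td/N$, and otherwise does not occur. If it occurs, decoding succeeds only when the other $d-1$ records miss the label of $S_y$ at the same position. That has probability at most $\delta$. Hence
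\begin{align}
\partial_{u_k}F\ge\frac dN\,(q|f(y)|-\delta)\ge\epsilon-2\delta .
\end{align}
By Eq.~\eqref{W prime}, $W'$ decreases on $[1/D,1]$. Since $W(1/D)\ge1-\delta$ and $D\ge4$, we get $W'(1/2)\le4\delta$ and $\partial_{u_k}a=W'(1/2)/D\le\delta$. Thus Eq.~\eqref{du} is at least
\begin{align}
(1-\eta)(1-\delta)(\epsilon-2\delta)-2\delta>0 ,
\end{align}
where we used $\delta\le\epsilon/64$. This completes the proof of Thm.~\ref{thm independent}.

\section{Proof of Theorem~\ref{thm lower}}\label{app lower}

\subsection{Pure states}

The argument is in the spirit of Kuiper's dimension bound for tight immersions~\cite{Kuiper}. Choose a point at which the differential of $\rho$ has maximal rank. By the constant rank theorem, the nearby outputs form an immersed family $|\psi(\pmb\theta)\rangle\langle\psi(\pmb\theta)|$ with at most $m$ coordinates. We place the chosen point at $\pmb\theta=0$ and write $\psi_0=\psi(0)$.

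Let $\Pi$ project onto the span of $\psi_0$ and the first derivatives of $\psi$ at zero, and put $\Pi^\perp=\id-\Pi$. For some $c>0$ and all small $\pmb\theta$,
\begin{align}
\|\Pi^\perp\psi(\pmb\theta)\|^2&=\mathcal{O}(\|\pmb\theta\|^4),\\
1-|\langle\psi_0|\psi(\pmb\theta)\rangle|^2&\ge c\|\pmb\theta\|^2 .
\end{align}
Put $\tau=(m+1)/2^n\le1/64$. Some basis state has $\langle y|\Pi|y\rangle\le\tau$. Define
\begin{align}
O'=-\tfrac1{16}|\psi_0\rangle\langle\psi_0|+\Pi^\perp\left(\tfrac18Z_1-\tfrac12|y\rangle\langle y|\right)\Pi^\perp .
\end{align}
The two estimates show that the chosen point is an LM of value $-1/16$. It is poor, because
\begin{align}
\langle y|O'|y\rangle\le\tfrac18-\tfrac12(1-\tau)^2\le-\tfrac{23}{64}.
\end{align}
The coefficient of $Z_1$ in $O'$ is at least $(1-2\tau)/8-2^{-n}\ge1/16$. Also $\|O'\|\le5/8$ and $2^{-n}|\Tr O'|\le1/8+2^{-n}$. Subtracting the scalar part of $O'$ therefore gives the required normalized observable.

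\subsection{A common perturbation}

For parts (ii) and (iii) we take $O=O_0+\Delta$. Here $O_0$ is diagonal and traceless, with $\|O_0\|\le1/8$ and $Z_1$-coefficient at least $1/16$. The operator $\Delta\ne0$ is real and diagonal, with $\Tr\Delta=\Tr[Z_1\Delta]=0$. Its loss $L_\Delta$ is required to vanish at a chosen point, together with certain derivatives.

These conditions are linear and homogeneous, so $\Delta$ exists if there are fewer than $2^n$ of them. Scale it so that $\|\Delta\|=1/2$ and its least eigenvalue is $-1/2$. Then $E_*\le-3/8$, while $L\ge-1/8$ at the chosen point. That point is poor.

For (iii), take $O_0=Z_1/10$ and a global minimizer of its loss. Require the Taylor polynomial of $L_\Delta$ of degree $r$ to vanish there. There are $\binom{m+r}r+2<2^n$ conditions in total, and Taylor's theorem gives the claim.

\subsection{Multi-affine ansatze}

We work in the cube of the variables $\cos\phi_k$. Choose $O_0$ near $Z_1/10$ so that vertices with different diagonals of $\rho$ have different losses. This excludes only finitely many hyperplanes.

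The minimum of $L_{O_0}$ is attained at a vertex. Let $\mathcal F$ be maximal among the faces on which $L_{O_0}$ is identically equal to this minimum, and let $z^*$ be its center. All vertices of $\mathcal F$ give the same diagonal of $\rho$. So every diagonal observable has constant loss on $\mathcal F$.

Consider a coordinate that is fixed on $\mathcal F$. Flipping it gives a parallel face, which by maximality contains a vertex of larger loss. The center of that face then has larger loss too. Hence the inward derivative of $L_{O_0}$ in this coordinate is strictly positive at $z^*$.

Require $L_\Delta$ and its $m$ first derivatives to vanish at $z^*$. There are $m+3<2^n$ conditions in total. The loss of $O_0+\Delta$ is constant on $\mathcal F$, and its inward derivatives transverse to $\mathcal F$ are positive near $z^*$. So $z^*$ is an LM in the cube, and any preimage of it is an LM in the angles.

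\section{Upper bound in Theorem~\ref{thm order}}\label{app order}

Set $\epsilon=1/8$, so that $\eta$ and $\delta$ are constants. The proof in Sec.~\ref{sec proof} uses only Lemmas~\ref{lemma sampler} and~\ref{lemma reference} and the bounds $|F|,|G|\le1$. Together with Sec.~\ref{sec coins}, it gives an exit of order $2\max(\ell,d,2)$ at every point with $L>E_*+\epsilon$. It remains to reduce $d$ and $\ell$.

Let $V$ be the largest power of two with $4V^2\le m$. Then $V\ge4n$ and $\log V=\Theta(\log m)$. Put $k=\lceil n/\log_2V\rceil$, so that $k\le V/4$.

We use a Reed--Solomon code. After padding with ignored bits, identify the strings $y$ with the polynomials of degree less than $k$ over $\mathbb F_V$. The labels are now the $D=V^2$ points of $\mathbb F_V^2$, and $S_y$ is the graph of the polynomial $y$. Set $d=2k+\lceil\log_4(1/\delta)\rceil$, and define $R$ by Eq.~\eqref{R def}.

A firing sampler proposes $\rho_y$ if its first $d$ records lie in $S_y$ and include at least $k$ distinct points. This determines $y$ by interpolation. Parts (i)--(iii) of Lemma~\ref{lemma sampler} hold with the same proofs. For part (iv), the probability that decoding fails at $e_y$ is at most
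\begin{align}
\binom Vk\Big(\frac kV\Big)^d\le\Big(\frac{ek}V\Big)^k\Big(\frac kV\Big)^{d-2k}\le\delta .
\end{align}

For the reference state, draw $P$ uniformly. Write its $2n$-bit name as $\ell=\lceil2n/\log_2V\rceil$ digits $p_1,\dots,p_\ell$ in base $V$. Use $\ell V$ coins, indexed by a position and a digit. Output $(\id+\sigma P)/2^n$, where $\sigma$ is the product of the signs of the coins $(j,p_j)$, or output $\id/2^n$ if $P=\id$. Then
\begin{align}
G=4^{-n}\sum_Pc_P\prod_{j=1}^{\ell}z_{j,p_j(P)} .
\end{align}
Different strings give different monomials, so $G\not\equiv0$ and Lemma~\ref{lemma reference} applies.

The circuit has $2V^2+\ell V+1\le m$ distinct angles and $\mathrm{poly}(m)$ gates. Both $d$ and $\ell$ are $\mathcal{O}(n/\log m)$ for $m\le2^n$, as required.

\end{document}
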